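# On Computing Rate-Distortion Functions by Sequential Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Csiszár's convergence proof for Blahut's algorithm bounds the error by a divergence from the starting distribution, which grows with the reproducing alphabet and is often infinite. We combine Blahut's step with a sequential predictor that moves the reproducing letters. On general alphabets, the worst-case accumulated error per unit slope then equals the predictor's regret on memoryless sources. For squared error and any source of finite variance in a separable Hilbert space, $n$ steps at each slope determine the $R(D)$ curve to within a factor $1+(1+\log n)/n$ in distortion. A version with finitely many letters works from samples. For squared error, sources of fixed diameter in $\mathbb R^d$ and a fixed slope, its cost is linear in $d$ and polynomial in the reciprocal of the error.

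## I. INTRODUCTION

Blahut [1] introduced the standard iteration for computing rate-distortion functions. Csiszár [2], adapting a method of Arimoto [3], proved that it converges. His argument bounds the sum of all the errors by $I(q^*\|q_1)$, where $q^*$ is an optimal reproducing distribution and $q_1$ is the starting one. As he observed, the size of the source alphabet plays no role. The reproducing alphabet does. If it is continuous, $I(q^*\|q_1)$ is often infinite, and smoothing $q^*$ in dimension $d$ leads to error bounds of order $d(\log n)/n$; see [4].

Methods that move the reproducing letters have been proposed [5]–[7]. Their guarantees concern stationary points, or assume that the iterates converge. The squared-error problem is equivalent to maximum likelihood for Gaussian location mixtures, for which algorithms with certified error are given in [8] on the line and in [9] in $\mathbb R^d$. The usual lower bound on $R(D)$ requires a global maximization over the reproducing alphabet [1], [10]. The high-dimensional algorithm of [11] for that maximization takes time exponential in $1/\varepsilon^2$ for accuracy $\varepsilon$.

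We show that a small change in the iteration removes the dimension. Blahut's step forms a pair $(X,Y)$ of source and reproducing letters and passes to the law of $Y$. For squared error, start from the source distribution, and at step $k$ pass instead to the law of
$$\frac{kY+X}{k+1}.$$
For every source of finite variance in a separable Hilbert space, $n$ such steps at each slope locate the curve to within a factor $1+H_n/n$ in distortion, where $H_n=\sum_{k\le n}1/k$ (Theorem 2). Thus 300 steps always give an accuracy of 0.1 dB. Neither a grid nor a global maximization is used.

This is an instance of a general principle. Every sequential predictor defines such an iteration, whose worst-case accumulated error per unit slope is exactly the predictor's regret (Theorem 1). For bounded losses, convergence can be made uniform over sources exactly when a best single reproducing letter can be learned from samples (Corollary 1). Theorem 3 treats absolute error. These results count iterations on distributions, as [2] does. Theorem 4 gives a finite algorithm whenever the predictor has a regret bound for individual sequences.

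The main identity below extends Csiszár's telescoping argument. Redrawing the source letter from the backward channel, at the price of doubling the squared error, is a known device [12] and gives our case $n=1$. The predictors and their regret bounds are standard [13], [14]. The finite algorithm uses particle resampling [15] and restarts in the manner of [16]. A different stochastic realization of Blahut's algorithm appears in [17]. To our knowledge, the iteration and its relation to regret are new.

## II. PRELIMINARIES

The alphabets $\mathcal X$ and $\mathcal Y$ are standard Borel spaces, $p$ is the source distribution, and the loss $\rho(x,y)$ is measurable, finite and nonnegative. Logarithms are natural, and $I(\cdot\|\cdot)$ denotes divergence. The function $R(D)$ is the infimum of $I(X;Y)$ over pairs with $X\sim p$ and $E\rho(X,Y)\le D$. Its supporting line of slope $-\beta<0$ has intercept
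$$F_\beta=\inf\{I(X;Y)+\beta E\rho(X,Y):X\sim p\}. \tag{1}$$
Clearly $F_{t\beta}\le tF_\beta$ for $t\ge1$, and $F_\beta\le\beta E\rho(X,z)$ for each $z\in\mathcal Y$. For any pair $(X,Y)$, we write $w_z$ for the backward distribution, that is, the law of $X$ given $Y=z$.

For a distribution $q$ on $\mathcal Y$, put
$$f_q(x)=\int e^{-\beta\rho(x,y)}q(dy),\qquad F_\beta(q)=-\int\log f_q\,dp,$$
$$Q_q(dy|x)=e^{-\beta\rho(x,y)}q(dy)/f_q(x).$$
The functional $F_\beta(q)$ is convex. If $(X,Y)$ has channel $Q$ and output distribution $q'$, then, as in [2],
$$I(X;Y)+\beta E\rho(X,Y)+I(q'\|q)=F_\beta(q)+\int I\big(Q(\cdot|x)\,\|\,Q_q(\cdot|x)\big)\,p(dx).$$
Consequently,
$$F_\beta(q)\le I(X;Y)+\beta E\rho(X,Y)\quad\text{if } Y\sim q, \tag{2}$$
$$I(X;Y)+\beta E\rho(X,Y)\le F_\beta(q)\quad\text{if } Q=Q_q. \tag{3}$$
In particular, $F_\beta=\inf_qF_\beta(q)$.

A *predictor* consists of a distribution $\mu$ for a random seed $\omega$, on a standard Borel space, and measurable maps
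$$y_k=a_k(\omega,x_1,\dots,x_{k-1})\in\mathcal Y,\qquad k\ge1.$$
It does not depend on $\beta$. Nor does it depend on $p$, except that in Theorems 2 and 3 the seed contains one source letter.

A predictor defines distributions $P_k$ on histories $(\omega,x_1,\dots,x_k)$ as follows. Set $P_0=\mu$. Given $P_{k-1}$, let $q_k$ be the law of $y_k$ under $P_{k-1}$, write $f_k=f_{q_k}$, and set
$$P_k(dh,dx)=P_{k-1}(dh)\,p(dx)\,\frac{e^{-\beta\rho(x,a_k(h))}}{f_k(x)}. \tag{4}$$
In words, a new source letter chooses a history, favoring those that predict it well, and is appended to that history. Under $P_k$, the pair $(x_k,y_k)$ has input distribution $p$ and channel $Q_{q_k}$. For the constant predictor $y_k=\omega$, the $q_k$ are therefore Blahut's iterates.

By (4),
$$\frac{dP_n}{d(\mu\times p^n)}=\prod_{k=1}^n\frac{e^{-\beta\rho(x_k,y_k)}}{f_k(x_k)}. \tag{5}$$
The value computed in $n$ steps is
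$$A_n(\beta)=\frac1n\sum_{k=1}^nF_\beta(q_k).$$
The average $\bar q_n$ of $q_1,\dots,q_n$ satisfies $F_\beta\le F_\beta(\bar q_n)\le A_n(\beta)$.

Finally, the *regret* of the predictor on memoryless sources is
$$r_n=\sup_{w,z}\ \sum_{k=1}^n\big[E\rho(X_k,y_k)-E\rho(X_k,z)\big]. \tag{6}$$
Here the $X_k$ are independent with law $w$, the seed is independent of them, and the supremum is over all $w$ and $z$ with $E\rho(X_1,z)<\infty$.

## III. THE CONVERGENCE THEOREMS

We compare $P_n$ with the law of repeated draws from the backward channel of an arbitrary pair.

*Lemma 1:* Let $X\sim p$ and $I(X;Y)<\infty$. Given $Y$, let $\omega,X_1,\dots,X_n$ be independent, each $X_k$ having law $w_Y$. Let $\mu'$ be the law of $\omega$, and $P'$ the law of $(\omega,X^n)$, where $X^n=(X_1,\dots,X_n)$. Then
$$\begin{aligned}&\sum_{k=1}^nF_\beta(q_k)+I(P'\|P_n)+I(Y;X^n|\omega)\\&\qquad=I(\mu'\|\mu)+nI(X;Y)+\beta\sum_{k=1}^nE\rho(X_k,y_k),\end{aligned} \tag{7}$$
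provided that the right side is finite.

*Proof:* The mean divergence from $p^n$ of the law of $X^n$ given $(Y,\omega)$ is $nI(X;Y)$. It exceeds the same quantity given $\omega$ alone by $I(Y;X^n|\omega)$. Hence
$$I(P'\|\mu\times p^n)=I(\mu'\|\mu)+nI(X;Y)-I(Y;X^n|\omega)<\infty .$$
By (5),
$$\log\frac{dP'}{dP_n}=\log\frac{dP'}{d(\mu\times p^n)}+\beta\sum_k\rho(X_k,y_k)+\sum_k\log f_k(X_k).$$
The first two terms on the right are $P'$-integrable. The last is nonpositive, and the left side has integrable negative part, so all the terms are integrable. Under $P'$, each $X_k$ has law $p$, so $E\log f_k(X_k)=-F_\beta(q_k)$. Taking expectations gives (7). ∎

For the constant predictor, the choice $\omega=Y$ in (7) gives Csiszár's bound. We shall instead keep $\mu'=\mu$ and let the predictor learn $Y$ from the $X_k$. The next lemma will show that the resulting bounds are sharp.

*Lemma 2:* For each source and each $k$,
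$$\liminf_{\beta\to0}\frac{F_\beta(q_k)}{\beta}\ge E\rho(X_k,y_k),$$
where the expectation is under $\mu\times p^k$.

*Proof:* Let $Z_k$ be the density (5) of $P_k$, with $Z_0=1$. Suppose that $Z_{k-1}\to1$ pointwise as $\beta\to0$. Since $f_k(x)=E[Z_{k-1}e^{-\beta\rho(x,y_k)}]\le1$, Fatou's lemma gives $f_k(x)\to1$, and so $Z_k\to1$. By induction this holds for every $k$. Now $-\log f\ge1-f$ yields
$$\frac{F_\beta(q_k)}\beta\ge E\Big[Z_{k-1}\frac{1-e^{-\beta\rho(X_k,y_k)}}{\beta}\Big],$$
and Fatou's lemma applies again. ∎

**Theorem 1:** For every loss, every predictor and every $n$,
$$\sup_{p,\beta}\ \frac1\beta\sum_{k=1}^n\big[F_\beta(q_k)-F_\beta\big]=r_n, \tag{8}$$
where the supremum is over all sources and all $\beta>0$ with $F_\beta<\infty$.

*Proof:* For the upper bound, suppose that $r_n<\infty$. Take a pair $(X,Y)$ with finite information and finite expected loss. In Lemma 1, let $\omega\sim\mu$ be independent of everything else. Applying (6) conditionally on $Y=z$, with $w=w_z$, gives
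$$\sum_kE\rho(X_k,y_k)\le nE\rho(X,Y)+r_n.$$
Thus (7) implies
$$\sum_kF_\beta(q_k)\le n\,[I(X;Y)+\beta E\rho(X,Y)]+\beta r_n .$$
Now take the infimum over pairs.

For the lower bound, take $w$ and $z$ as in (6), and put $p=w$. Use $F_\beta\le\beta E\rho(X,z)$ and Lemma 2, and let $\beta\to0$. ∎

Write $\ell_p(y)=\int\rho(x,y)\,p(dx)$ and $\ell_p^*=\inf_y\ell_p(y)$. Following [18], call $\rho$ *learnable* if for each $\varepsilon>0$ some randomized rule, applied to a fixed number of independent source letters, produces $\hat y$ with $E\ell_p(\hat y)\le\ell_p^*+\varepsilon$ for every $p$. This property concerns only the zero-rate end of the curve.

*Corollary 1:* For a bounded loss, the following are equivalent.

1. The loss is learnable.
2. For some predictor, $\sup_{p,\beta}\,[A_n(\beta)-F_\beta]/\beta\to0$.
3. For each $\beta,\varepsilon>0$, there are a predictor and an $n$ such that $A_n(\beta)\le F_\beta+\varepsilon$ for all sources.

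*Proof:* Assume that $\rho\le1$. If 1) holds, use increasingly accurate rules as letters accumulate. Then $r_n/n\to0$, and Theorem 1 gives 2). Clearly 2) implies 3).

Assume 3), fix $\beta$, and take $\varepsilon=\beta^2/8$. Hoeffding's lemma gives $F_\beta(q)\ge\beta\int\ell_p\,dq-\beta^2/8$, while $F_\beta\le\beta\ell_p^*$. Hence some $k\le n$ has $\int(\ell_p-\ell_p^*)\,dq_k\le\beta/4$. This $q_k$ gives mass at least $1/2$ to the set
$$S=\{y:\ell_p(y)\le\ell_p^*+\beta/2\}.$$
The density of $P_{k-1}$ in (5) is at most $e^{n\beta}$. So if the predictor is simply run on independent source letters, one of $y_1,\dots,y_n$ lies in $S$ with probability at least $e^{-n\beta}/2$.

Repeat this experiment independently, and choose among all the letters obtained by their average losses on a fresh sample. By Hoeffding's inequality, a number of repetitions and a sample size depending only on $n$ and $\beta$ give $E\ell_p(\hat y)\le\ell_p^*+\beta$. Since $\beta$ was arbitrary, 1) follows. ∎

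For squared error the bound depends on no feature of the source.

**Theorem 2:** Let both alphabets be a separable real Hilbert space, let $\rho(x,y)=|x-y|^2$, and suppose that $E|X|^2<\infty$. Set $q_1=p$. Let $q_{k+1}$ be the law of $(kY+X)/(k+1)$, where $(X,Y)$ has input distribution $p$ and channel $Q_{q_k}$. Put $\delta_n=H_n/n$.

a) For all $n$ and $\beta$,
$$F_\beta\le A_n(\beta)\le F_{(1+\delta_n)\beta}\le(1+\delta_n)F_\beta. \tag{9}$$
Consequently, the computed curve $R_n(D)=\sup_{\beta>0}[A_n(\beta)-\beta D]$ satisfies
$$R_n\big((1+\delta_n)D\big)\le R(D)\le R_n(D),\qquad D>0. \tag{10}$$

b) The number $\delta_n$ is optimal in the following sense. Suppose that a predictor on the real line has a seed consisting of one source letter and independent randomness. If $A_n(\beta)\le F_{(1+\delta)\beta}$ for all $\beta$ and all sources $N(\theta,1)$, then $\delta\ge\delta_n$.

c) The last iterate satisfies
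$$F_\beta(q_n)\le\frac{n+H_n}{n+1-H_{n+1}}\,F_\beta. \tag{11}$$
The sequence $q_n$ is relatively compact in the quadratic Wasserstein distance, and each of its limit points achieves $F_\beta$. In particular, it converges if the optimal distribution is unique.

*Proof:* a) The iteration is (4) with seed $\omega=x_0$, $\mu=p$, and
$$y_k=(x_0+\dots+x_{k-1})/k.$$
Take any pair $(X,Y)$ with finite information and finite expected loss. In Lemma 1, let the seed $X_0$ be one more conditionally independent draw from $w_Y$. Then $\mu'=p=\mu$, and
$$E|X_k-y_k|^2=\Big(1+\frac1k\Big)E\big|X-E[X|Y]\big|^2\le\Big(1+\frac1k\Big)E|X-Y|^2. \tag{12}$$
Thus (7) gives
$$A_n(\beta)\le I(X;Y)+(1+\delta_n)\beta E|X-Y|^2,$$
and (9) follows from (1).

The function $R$ is convex and nonincreasing. It is finite for $D>0$, since finite quantizers achieve arbitrarily small distortion. Hence $R(D)=\sup_{\beta>0}[F_\beta-\beta D]$, and (9) implies (10).

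b) For these sources, $F_{(1+\delta)\beta}\le(1+\delta)\beta$. Lemma 2 therefore gives
$$\frac1n\sum_{k=1}^nE(y_k-\theta)^2\le\delta\qquad\text{for every }\theta.$$
Average over $\theta\sim N(0,\tau^2)$. Since $y_k$ uses $k$ observations, its averaged risk is at least the Bayes risk $1/(k+\tau^{-2})$. Let $\tau\to\infty$.

c) Let $(X,Y)$ be the pair at step $k$, and put $\eta=1/(k+1)$. Let $X'$ be a second, conditionally independent draw from its backward distribution. Then $Y'=(1-\eta)Y+\eta X'$ has law $q_{k+1}$, and $I(X;Y')\le I(X;Y)$. Put
$$m=E[X|Y],\qquad V=E|X-m|^2,\qquad B=E|Y-m|^2.$$
The variables $X-m$, $X'-m$ and $Y-m$ are orthogonal, so
$$E|X-Y'|^2=(1+\eta^2)V+(1-\eta)^2B\le(1+\eta^2)E|X-Y|^2 .$$
By (2) and (3),
$$F_\beta(q_{k+1})\le(1+\eta^2)F_\beta(q_k)\le\frac{(k+1)^2}{k(k+2)}F_\beta(q_k).$$
The product of these factors telescopes, giving $F_\beta(q_k)\ge\frac{k}{k+1}F_\beta(q_n)$ for $k\le n$. Since $\sum_{k\le n}k/(k+1)=n+1-H_{n+1}$, inequality (9) yields (11). In particular, $F_\beta(q_k)\to F_\beta$.

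Using $m$ as a reproduction of $X$, we obtain from (1) and (3)
$$F_\beta\le I(X;Y)+\beta V\le F_\beta(q_k)-\beta B.$$
Hence $B\to0$ as $k\to\infty$, and $E|Y'-m|^2=(1-\eta)^2B+\eta^2V\to0$.

The laws of all conditional expectations $m$ of $X$ form a relatively compact set in the Wasserstein distance. Indeed, by Jensen's inequality the variables $|m|^2$ are uniformly integrable, and $E|m-\Pi m|^2\le E|X-\Pi X|^2$ for every finite-rank orthogonal projection $\Pi$. Thus the sequence $q_k$ is relatively compact too. If a subsequence tends to $q$, then $f_k\to f_q$ pointwise along it, and Fatou's lemma gives $F_\beta(q)\le F_\beta$. ∎

The conditional information discarded from (7) tells us something about the optimum itself.

*Corollary 2:* Under the assumptions of Theorem 2, let $(X,Y)$ achieve $F_\beta$, with rate $R$ and distortion $D>0$. Then the squared-error rate-distortion function of $Y$ satisfies
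$$R_Y\big(D/(n+1)\big)\le R+\beta DH_n,\qquad n\ge1.$$

*Proof:* Optimality forces $Y=E[X|Y]$. Since $F_\beta(q_k)\ge R+\beta D$, (7) and (12) give $I(Y;X^n|X_0)\le\beta DH_n$. Also $I(Y;X_0)=R$. The mean of $X_0,\dots,X_n$ reproduces $Y$ with distortion $D/(n+1)$. ∎

Thus the upper rate-distortion dimension [19] of an optimal reproduction is at most $2\beta D$, even when the source is infinite-dimensional. Equality holds for a white Gaussian vector at positive rate.

The method is not restricted to Hilbert norms.

**Theorem 3:** Let both alphabets be $\mathbb R^d$, or both be $\{0,1\}^d$. Let $\rho(x,y)=\sum_i|x^{(i)}-y^{(i)}|$, and suppose that $E\rho(X,0)<\infty$. In (4), take the seed $x_0\sim p$, and let $y_k$ be the coordinatewise lower median of $x_0,\dots,x_{k-1}$. Then (9) and (10) hold with $8/\sqrt n$ in place of $\delta_n$, for every $d$.

*Proof:* As in Theorem 2a), it suffices to show that for independent letters with a common law, and any $z$,
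$$E\rho(X_k,y_k)\le(1+4/\sqrt k)\,E\rho(X_k,z). \tag{13}$$
Since $|u-v|=\int|1_{\{u>t\}}-1_{\{v>t\}}|\,dt$, we may fix a coordinate and a threshold $t$. The letters then become bits, and the median becomes a majority vote of $k$ bits.

Let $\theta\le1/2$ be the probability of the rarer value, and put $\gamma=1-2\theta$. A constant prediction errs with probability at least $\theta$. The vote errs with probability $\theta+\gamma b$, where $b$ is the probability that it selects the rarer value. By Cantelli's inequality,
$$b\le\frac{4\theta(1-\theta)}{1+(k-1)\gamma^2}.$$
The denominator is at least $\max(1,k\gamma^2)\ge\gamma\sqrt k$. Hence $\gamma b\le4\theta/\sqrt k$, which proves (13). ∎

We now replace the $P_k$ by finite populations. Consider a deterministic predictor, written as a map $a$ from finite strings of source letters to $\mathcal Y$. To allow truncation, we charge it a loss $\rho'$ with $0\le\rho'\le\rho$; the main case is $\rho'=\rho$. Suppose that for some $r\ge0$,
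$$\sum_{j=1}^t\big[\rho'(x_j,y_j)-\rho(x_j,z)\big]\le r \tag{14}$$
for all $t\le n$, all strings $x_1,\dots,x_t$, and all $z$. Put $K=e^{\beta r}$ and fix an integer $M\ge1$.

Let $\pi_1$ be concentrated on the empty string. Given $\pi_k$, let $q_k$ be its image under $a$, and proceed as follows.

1. Draw $M$ independent source letters $X_1,\dots,X_M$.
2. Independently for each $i$, choose a string $h_i$ with probability proportional to $\pi_k(h)e^{-\beta\rho'(X_i,a(h))}$, and append $X_i$ to it.
3. Let $\pi_{k+1}$ give mass $1/(M+K)$ to each of these $M$ strings, and mass $K/(M+K)$ to the empty string.

Write $F'_\beta(q)$ for the functional $F_\beta(q)$ formed with $\rho'$.

**Theorem 4:** Under (14), for every source,
$$E\,F'_\beta(\bar q_n)\le F_\beta+\frac{\beta r}{n}+\frac{e^{\beta r}}{M}. \tag{15}$$

*Proof:* Fix $z\in\mathcal Y$. For a string $h$, let $W(h)$ be the exponential of $\beta$ times the left side of (14). Then $0<W\le K$, and $W=1$ on the empty string. Put
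$$\Phi_k=\int W\,d\pi_k,\qquad c_k(z)=\int\frac{e^{-\beta\rho(x,z)}}{f_k(x)}\,p(dx),$$
where $f_k$ is now formed with $\rho'$. Note that $K/(M+K)\le\Phi_k\le K$.

Appending $x$ to $h$ multiplies $W$ by $e^{\beta\rho'(x,a(h))-\beta\rho(x,z)}$. Hence, given $\pi_k$, the values $W_1,\dots,W_M$ on the new strings are independent and identically distributed with mean $\Phi_kc_k(z)$. Also,
$$\Phi_{k+1}=\frac{K+W_1+\dots+W_M}{K+M}.$$
Let $W_0$ be one more independent copy. Conditionally on $\pi_k$,
$$E\,\frac{\Phi_kc_k(z)}{\Phi_{k+1}}=E\,\frac{(K+M)W_0}{K+W_1+\dots+W_M}\le E\,\frac{(K+M)W_0}{W_0+W_1+\dots+W_M}=\frac{K+M}{M+1},$$
the last step by symmetry. Jensen's inequality gives
$$E\log c_k(z)\le E\log\Phi_{k+1}-E\log\Phi_k+K/M.$$
Since $\Phi_1=1$ and $\Phi_{n+1}\le K$, summation yields
$$\sum_{k=1}^nE\log c_k(z)\le\beta r+nK/M\qquad\text{for every }z. \tag{16}$$

Take a pair $(X,Y)$ with finite information and finite expected loss, independent of the algorithm. By Jensen's inequality, for almost every value $z$ of $Y$,
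$$\log c_k(z)+I(w_z\|p)+\beta\int\rho(x,z)\,w_z(dx)\ge-\int\log f_k\,dw_z\ge0 .$$
The mean over $z$ of the middle expression is $F'_\beta(q_k)$. Averaging over the algorithm and using (16), we obtain
$$\frac1n\sum_kE\,F'_\beta(q_k)\le I(X;Y)+\beta E\rho(X,Y)+\frac{\beta r}n+\frac KM .$$
Convexity and (1) complete the proof. ∎

*Corollary 3:* Let the loss be squared error in $\mathbb R^d$, and let the support of the source have diameter at most $\Delta$. Put $L=\max(1,\beta\Delta^2)$, and let $0<\varepsilon\le1$. Given $\Delta$ and independent source letters, one can compute a finitely supported $q$ with
$$E\,F_\beta(q)\le F_\beta+\varepsilon,$$
using $(2L/\varepsilon)^{O(L)}$ letters and $d\,(2L/\varepsilon)^{O(L)}$ operations. Arithmetic operations, exponentials and uniform random draws are counted at unit cost, and the implied constants are absolute.

*Proof:* Take $\rho'=\min(\rho,\Delta^2)$. Let $a(h)$ be the mean of the string $h$. For the empty string use a point of the support, obtained from a preliminary draw. With $e_j=|x_j-y_j|^2$, the updating formula for a sample variance gives
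$$\min_z\sum_{j\le t}|x_j-z|^2=\sum_{j\le t}(1-1/j)\,e_j .$$
Since $\min(e_j,\Delta^2)-(1-1/j)e_j\le\Delta^2/j$, condition (14) holds with $r=\Delta^2H_n$. All predictions lie in the convex hull of the support, so the truncation is inactive and $F'_\beta(\bar q_n)=F_\beta(\bar q_n)$.

Here $K\le(en)^L$. With $M=\lceil nK\rceil$, the error in (15) is at most $(LH_n+1)/n$. This is at most $\varepsilon$ for some $n=O((L/\varepsilon)\log(2L/\varepsilon))$. Only the mean and length of each string need be stored, so each step takes $O(M^2d)$ operations. ∎

The value $F_\beta(q)$ is the mean of a function with values in $[0,L]$. It can therefore be estimated with root-mean-square error $\varepsilon$ from $O(L^2/\varepsilon^2)$ further letters.

## IV. DISCUSSION

We have shown that a predictor which learns one good reproducing letter can be used to compute the entire rate-distortion curve, with an error controlled by its regret. For squared and absolute error, the number of steps needed for a given relative accuracy depends on neither the source nor the dimension.

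The original iteration with a fixed start has no such guarantee. Let both alphabets be the unit ball of an infinite-dimensional Hilbert space, and let the source be concentrated at the $j$th vector of an orthonormal sequence, so that $F_\beta=0$. The balls of radius $1/2$ about these vectors are disjoint, so their $q_1$-masses tend to zero. Since $dq_n/dq_1\le e^{4\beta n}$, we have $\liminf_jF_\beta(q_n)\ge\beta/4$ for every $n$.

Theorem 4 applies beyond Corollary 3. For an unbounded source, the same algorithm satisfies (15) with squared errors above $\Delta^2$ counted as $\Delta^2$. If $\rho(x,\cdot)$ is $\kappa$-strongly convex on a closed convex set in $\mathbb R^d$, with gradients bounded by $G$, projected gradient descent satisfies (14) with $\rho'=\rho$ and $r=G^2(1+\log n)/(2\kappa)$ [14]. For fixed $\beta G^2/\kappa$, a population polynomial in $1/\varepsilon$ and independent of $d$ again suffices.

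Exponential dependence on $L$ cannot be avoided by any method that lists the atoms of $q$. Let the source be uniform on $N=\lfloor e^{\beta/8}\rfloor$ orthonormal vectors, with $\beta$ large, so that $L=2\beta$ and $F_\beta\le\beta/8$. A distribution with at most $N/2$ atoms leaves at least half of the letters at squared distance $1/2$ or more from every atom. Hence $F_\beta(q)\ge\beta/4$.

Two questions are left open. Lemma 2 and (11) place the worst-case relative error of the last squared-error iterate between $1/n$ and $(2+o(1))(\log n)/n$, and we have not determined its order. We have also not decided whether $q_n$ must converge when the optimum is not unique, as Blahut's sequence does for a finite reproducing alphabet [2].

## REFERENCES

[1] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inform. Theory*, vol. 18, pp. 460–473, 1972.

[2] I. Csiszár, "On the computation of rate-distortion functions," *IEEE Trans. Inform. Theory*, vol. 20, pp. 122–124, 1974.

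[3] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inform. Theory*, vol. 18, pp. 14–20, 1972.

[4] L. Chizat, "Convergence rates of gradient methods for convex optimization in the space of measures," *Open J. Math. Optim.*, vol. 3, 2022.

[5] K. Rose, "A mapping approach to rate-distortion computation and analysis," *IEEE Trans. Inform. Theory*, vol. 40, pp. 1939–1952, 1994.

[6] Y. Yang, S. Eckstein, M. Nutz, and S. Mandt, "Estimating the rate-distortion function by Wasserstein gradient descent," arXiv:2310.18908, 2023.

[7] Y. Yan, K. Wang, and P. Rigollet, "Learning Gaussian mixtures using the Wasserstein–Fisher–Rao gradient flow," *Ann. Statist.*, vol. 52, 2024.

[8] Y. Polyanskiy and M. Sellke, "Nonparametric MLE for Gaussian location mixtures: Certified computation and generic behavior," arXiv:2503.20193, 2025.

[9] P. Gupta and S. Mukherjee, "Certified algorithms for Gaussian location mixture NPMLEs via discretized gradient flows," arXiv:2611.19882, 2026.

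[10] Y. Yang and S. Mandt, "Towards empirical sandwich bounds on the rate-distortion function," in *Proc. ICLR*, 2022.

[11] J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, and W. M. Tai, "Finding the mode of a kernel density estimate," arXiv:1912.07673, 2019.

[12] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. ICML*, 2019.

[13] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[14] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, pp. 169–192, 2007.

[15] P. Del Moral, *Feynman–Kac Formulae*. Springer, 2004.

[16] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, pp. 151–178, 1998.

[17] R. Zamir and K. Rose, "Natural type selection in adaptive lossy compression," *IEEE Trans. Inform. Theory*, vol. 47, pp. 99–111, 2001.

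[18] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *J. Mach. Learn. Res.*, vol. 11, pp. 2635–2670, 2010.

[19] T. Kawabata and A. Dembo, "The rate-distortion dimension of sets and measures," *IEEE Trans. Inform. Theory*, vol. 40, pp. 1564–1572, 1994.
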